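# Response-Dependent Thinning and the Boundary Effect of the Fuzzy Set Regression Estimator

Claude

*Autonomous unpublished manuscript*

*Adelgazamiento dependiente de la respuesta y el efecto frontera del estimador de regresión con conjunto difuso*

**Abstract**

The fuzzy set regression estimator averages the responses that survive an independent thinning. We ask how much can be gained when the thinning function may depend on the response and on a known error density, assumed bounded above and away from zero near the origin. If the design density is unknown, the best worst-case mean squared error at an endpoint has order $n^{-2/3}$, however smooth the model is. If the design is known to be uniform, the boundary effect can sometimes be removed. For truncated positive analytic error densities, smoothness $s\ge2$ and a short prescribed range for the target value, the optimal order is $n^{-2/3}$, $n^{-4/5}$ or $n^{-2s/(2s+1)}$, according as the errors are unimodal about their mean, unimodal only about another point, or not unimodal. On long ranges it is $n^{-2/3}$ in all three cases. For centered standard exponential errors, the order changes from $n^{-4/5}$ to $n^{-2/3}$ when the length of the range crosses $2\pi/(3\sqrt3)$.

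**Key words and phrases:** Fuzzy set regression estimator, boundary estimation, minimax lower bound, unimodality.

**MSC (2010):** Primary 62G08; Secondary 62G20.

## 1 Introduction

Consider independent, identically distributed observations
$$Y_i=r(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $X_i$ has density $f$ on $[0,1]$. The errors are independent of the design and have density $g$, mean zero and finite variance. The fuzzy set estimator of $r(x_0)$ retains each observation with a probability given by a thinning function and reports the mean of the retained responses. The method comes from the density estimator of Falk and Liese [7]. Fajardo chose the thinning function by a variational criterion, at interior points in [5] and near an endpoint in [6]. This paper studies how far any choice of thinning function can go.

In [6] the window is narrowed until it fits inside the support. This gives a second order bias for $r(x_0)$ at $x_0=cb_n$, where $b_n$ is the bandwidth, but the variance grows as $c\to0$. A second order bias at $0$ is also stated there (Theorem 3). Its proof integrates over both sides of the origin, so it does not cover a one-sided design. Indeed, when the thinning depends on $X_i$ alone there is a classical obstruction: a nonnegative kernel on a half-line has a positive first moment. Boundary kernels [8] and local polynomials [3] avoid it by using negative weights.

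We allow the retention probability to be any function $\varphi(X_i,Y_i)$. The estimator is still the plain mean of a subsample, and each decision is still made from a single observation. However, the estimator is neither linear nor monotone in the responses, and the classical argument does not apply.

Using the data inside a nonnegative kernel to reduce bias is an established idea. Examples are Abramson's variable bandwidth [1], the translated kernels of Hall and Park [9], and the reweighted and tilted estimators of [10] and [2]. Those methods rely on pilot estimates or on weights computed from the whole sample. Response-dependent weights are also used for robustness, and Shulman [11] notes that they can create bias under asymmetric errors. We know of no earlier lower bound for response-dependent thinning, nor of a boundary correction based on it.

For regression functions of smoothness $s\ge2$, our results at the endpoint are as follows. Throughout, $g$ is known and is bounded above and away from zero near $0$, and $r(0)$ ranges over a fixed interval $I$. "Truncated analytic" means condition (E3) below.

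| Design | Errors | Length of $I$ | Optimal order of the MSE |
|---|---|---|---|
| unknown, smooth | any such $g$ | any | $n^{-2/3}$ |
| uniform | symmetric unimodal | any | $n^{-2/3}$ |
| uniform | truncated analytic, unimodal about $0$ | any | $n^{-2/3}$ |
| uniform | truncated analytic, unimodal but not about $0$ | short | $n^{-4/5}$ |
| uniform | truncated analytic, not unimodal | short | $n^{-2s/(2s+1)}$ |
| uniform | truncated analytic | long | $n^{-2/3}$ |

The first row is part of a result that holds throughout the boundary region. The fourth and fifth rows show that it does not follow from nonnegativity alone.

Section 2 contains the lower bounds and the construction that removes the boundary effect. Section 3 computes the critical length of $I$ for exponential errors. Section 4 gives final remarks.

## 2 Response-dependent thinning and boundary effects

### 2.1 The estimator and its risk

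**Definition 1.** Let $V_1,\dots,V_n$ be independent uniform variables on $[0,1]$, independent of the data. For a Borel function $\varphi:[0,1]\times\mathbb R\to[0,1]$, put $U_i=\mathbb 1\{V_i\le\varphi(X_i,Y_i)\}$ and $\tau=\sum_iU_i$. The fuzzy set estimator with thinning function $\varphi$ is
$$\hat r_\varphi=\frac1\tau\sum_{i=1}^nY_iU_i\quad\text{if }\tau\ge1,\qquad \hat r_\varphi=0\quad\text{if }\tau=0 .$$

Fix $s\ge1$, $L>0$, $0<L'\le1/2$ and a compact interval $I$ of length $|I|>0$. Let $k=\lceil s\rceil-1$. Let $\|\cdot\|_s$ be the sum of the supremum norms of the derivatives of orders $0,\dots,k$ and the $(s-k)$-Hölder seminorm of the $k$th derivative. Put
$$\mathcal R=\{r:\ r(x_0)\in I,\ \|r-r(x_0)\|_s\le L\},\qquad \mathcal F=\{\text{densities } f:\ \|f-1\|_s\le L'\},$$
$$R_n(x_0)=\inf_\varphi\ \sup_{r\in\mathcal R,\,f\in\mathcal F}\mathbb E\,[\hat r_\varphi-r(x_0)]^2 .$$
Let $R_n^*$ be the same quantity for $x_0=0$, with $\mathcal F$ replaced by $\{1\}$. In both infima $\varphi$ may depend on $n$, $x_0$, $g$ and the classes.

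Positive constants $c,C$ may change from line to line and never depend on $n$, $x_0$ or $\varphi$. Rate statements are for all large $n$. The following conditions on the errors will be used.

**E1** The density $g$ is bounded above and away from zero in a neighborhood of $0$.

**E2** The distributional derivative $g'$ is a signed measure with $\int(1+|z|)\,|g'|(dz)<\infty$.

**E3** The density $g$ vanishes outside an interval $[z_1,z_2]$. On that interval it agrees with a positive real-analytic function defined on a neighborhood of it.

Since the errors are centered, (E3) implies $z_1<0<z_2$, (E1) and (E2). We call $g$ *unimodal about $m$* if it is nondecreasing to the left of $m$ and nonincreasing to the right. Under (E2) this means that
$$\mu_m(dz)=-(z-m)\,g'(dz)$$
is a nonnegative measure.

With $\theta=r(x_0)$, the risk is governed by three functionals of $(r,f)$:
$$D=\mathbb E\,\varphi(X,Y),\qquad B=\mathbb E[(Y-\theta)\varphi(X,Y)],\qquad S=\mathbb E[(Y-\theta)^2\varphi(X,Y)].$$

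**Lemma 1.** *If $D>0$, then*
$$\mathbb E[\hat r_\varphi-\theta]^2\le\theta^2e^{-nD}+\frac{B^2}{D^2}+\frac{2S}{nD^2}.\tag{1}$$
*Conversely, suppose that $\mathbb E[\hat r_\varphi-\theta]^2\le\delta^2$ with $\delta\ge1/n$. Then*
$$|B|\le\delta(D+\delta).\tag{2}$$
*If also $|\theta|\ge2\delta$, then*
$$D>0,\qquad |B|\le2\delta D,\qquad S\le2n\delta^2D^2.\tag{3}$$

*Proof.* If $D=0$, then $B=0$ and the risk is $\theta^2$, so the converse statements are trivial. Let $D>0$. The count $\tau$ is binomial with parameters $(n,D)$. Given $\tau=j\ge1$, the retained responses are independent and identically distributed, and the conditional risk is
$$\Big(1-\frac1j\Big)\frac{B^2}{D^2}+\frac{S}{jD}.$$
Since $\mathbb E[\tau^{-1};\tau\ge1]\le2/(nD)$, this gives (1).

Let $q=\mathbb P(\tau\ge1)$. The Cauchy–Schwarz inequality gives $B^2\le SD$ and $\mathbb E[\tau^{-1};\tau\ge1]\ge q^2/(nD)$. Hence
$$\delta^2\ge\max\Big\{q\frac{B^2}{D^2},\ \frac{q^2S}{nD^2},\ (1-q)\theta^2\Big\}.$$
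Now $q\ge nD/(1+nD)$ yields (2). If $|\theta|\ge2\delta$, then $q\ge3/4$, which yields (3). □

In every lower bound we fix $\varphi$ and let $\delta$ be the larger of $1/n$ and the square root of its maximal risk. It suffices to bound $\delta$ from below, and we may assume that $\delta$ is smaller than any fixed constant.

The next lemma says that a small risk forces many observations to be retained.

**Lemma 2.** *Assume (E1). There is $\beta_0>0$ with the following property. Let $J\subset I$ be a fixed nondegenerate interval, and let $\rho(x_0)=0$ and $\|\rho\|_s\le\beta_0$. Then $D(\theta+\rho,1)\ge c/(n\delta^2)$ on a set of $\theta\in J$ of measure at least $c$.*

*Proof.* Choose $\beta_0\le L$ such that $0<c_0\le g\le C_0$ on $[-3\beta_0,3\beta_0]$. Shrink $J$ to a closed interval of length at most $\beta_0$ that does not contain $0$. Let $J^+$ be its $\beta_0$-neighborhood. Let $M$ be the integral of $\varphi$ over $[0,1]\times J^+$, and let $\bar y$ be the corresponding mean of $y$ (arbitrary if $M=0$).

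For $\theta\in J$, the region $y\in J^+$ contributes at most $C_0M$ to $D$ and at least $c_0M(\theta-\bar y)^2$ to $S$. Outside this region, $(y-\theta)^2\ge\beta_0^2$. Thus $S\ge cD$ whenever $|\theta-\bar y|\ge|J|/4$, which holds on at least half of $J$. Now apply (3). □

The lower bounds will come from showing that a small bias forces $D$ to be small. Write
$$d_x(\eta)=\mathbb E\,\varphi(x,\eta+\varepsilon),\qquad a_x(\eta)=\mathbb E[\varepsilon\,\varphi(x,\eta+\varepsilon)],\qquad D(\eta)=\int_0^1d_x(\eta)\,dx .$$
Thus $D(\eta)$ is the value of $D$ at $r\equiv\eta$, $f=1$. In general,
$$D(r,f)=\int_0^1 d_x(r(x))f(x)\,dx,\qquad B(r,f)=\int_0^1\big[a_x(r(x))+(r(x)-\theta)\,d_x(r(x))\big]f(x)\,dx.\tag{4}$$
Since $0\le d_x\le1$,
$$\int_0^1x\,d_x(\eta)\,dx\ge\frac{D(\eta)^2}2,\qquad\int_0^1(x-x_0)^2d_x(\eta)\,dx\ge\frac{D(\eta)^3}{12}.\tag{5}$$

For $J=[\theta_1,\theta_2]\subset I$, let $\psi(\theta)=(\theta-\theta_1)(\theta_2-\theta)$ on $J$. Functions on $J$ are extended by zero. Lemma 2, applied to the middle third of $J$ with $\rho=0$, gives
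$$\|\psi^\gamma D\|_{L^q(J)}\ge\frac c{n\delta^2}\qquad\text{for fixed }\gamma\ge0,\ q\ge1.\tag{6}$$

### 2.2 The boundary problem under an unknown design

**Theorem 1.** *Under (E1), for every $s\ge2$ and uniformly in $x_0\in[0,1/2]$,*
$$R_n(x_0)\asymp n^{-4/5}+\frac1{n^{2/3}+nx_0}.$$

*Proof.* For the upper bound take $\varphi=\mathbb 1\{|x-x_0|\le b\}$. Then $D\asymp b$, $S=O(b)$ and $B/D=O(b)$. If $b\le x_0$, symmetry gives $B/D=O(b^2)$. Apply (1) with $b=n^{-1/3}$ when $x_0\le n^{-1/3}$, and with $b=\min(x_0,n^{-1/5})$ otherwise.

For the lower bound we compare two mixtures of models under which $(X,r(X))$ has the same law. One consists of constant regression functions and the other of sloped or curved ones.

Take $J=I$. Let $t(x)$ be $\beta(x-x_0)$ or $\beta(x-x_0)^2$, with $\beta>0$ small and fixed. For each $x$, the map $\theta\mapsto\eta=\theta+t(x)\psi(\theta)$ is a diffeomorphism of $J$, and $\psi(\eta)/2\le\psi(\theta)\le2\psi(\eta)$. Moreover,
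$$\psi(\eta)\,d\eta=\psi(\theta)\tilde f_\theta(x)\,d\theta,\qquad \tilde f_\theta=\big(1+t\psi'(\theta)-t^2\psi(\theta)\big)\big(1+t\psi'(\theta)\big).$$
Put
$$Z_\theta=\int_0^1\tilde f_\theta(x)\,dx,\qquad f_\theta=\tilde f_\theta/Z_\theta,\qquad r_\theta(x)=\theta+t(x)\psi(\theta).$$
For small $\beta$ we have $r_\theta\in\mathcal R$, $f_\theta\in\mathcal F$ and $Z_\theta\le2$. By (4) and the change of variables,
$$\int_J\psi(\theta) Z_\theta D(r_\theta,f_\theta)\,d\theta=\int_J\psi D,$$
$$\int_J\psi(\theta) Z_\theta B(r_\theta,f_\theta)\,d\theta-\int_J\psi(\eta)B(\eta,1)\,d\eta=\int_0^1\!\!\int_J\psi(\eta)\,t(x)\,\psi(\theta)\,d_x(\eta)\,d\eta\,dx,$$
where $\theta=\theta(x,\eta)$ on the right. The terms containing $a_x$ have cancelled. By (2), the last integral is at most $2\delta\int\psi D+C\delta^2$.

For the linear choice of $t$, we have $t(x)\psi(\theta)\ge\beta(x/2-2x_0)\psi(\eta)$. Then (5) gives
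$$\int\psi^2D^2\le C(x_0+\delta)\int\psi D+C\delta^2,\qquad\text{so}\qquad\|\psi D\|_{L^2}\le C(x_0+\delta).$$
For the quadratic choice, (5) gives
$$\int\psi^2D^3\le C\delta\int\psi D+C\delta^2,\qquad\text{so}\qquad\|\psi^{2/3}D\|_{L^3}\le C\delta^{1/2}.$$
By (6), $1/(n\delta^2)\le C\min(x_0+\delta,\ \delta^{1/2})$. Hence $\delta^2\ge c/(n^{2/3}+nx_0)$ and $\delta^2\ge cn^{-4/5}$. □

Thus, for an unknown design and $n^{-1/3}\le x_0\le n^{-1/5}$, the narrowing of the window in [6] cannot be improved in order by any thinning function. The rate $n^{-4/5}$ is out of reach whenever $x_0=o(n^{-1/5})$.

### 2.3 Lower bounds under the uniform design

From now on $f=1$ and $x_0=0$. The first result covers Gaussian and uniform errors.

**Theorem 2.** *If $g$ is symmetric, unimodal and satisfies (E1), then $R_n^*\asymp n^{-2/3}$ for every $I$ and every $s\ge1$.*

*Proof.* The window $[0,n^{-1/3}]$ gives the upper bound, for any $g$.

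For the lower bound, fix a compact interval $J$ in the interior of $I$ with $0\notin J$. For $\theta\in J$, let $r_\pm=\theta\pm t(x)$, where $t(x)=4\delta-\beta x$ and $\beta>0$ is small and fixed. By (3),
$$\Delta:=\mathbb E_+[(Y-\theta)\varphi]-\mathbb E_-[(Y-\theta)\varphi]=B_+-B_-+4\delta(D_++D_-)\ge2\delta(D_++D_-).$$
The function $z[g(z-t)-g(z+t)]$ has the sign of $t$, and its integral in $z$ is $2t$. Since $0\le\varphi\le1$,
$$\Delta\le\int_0^12\max(t(x),0)\,dx\le16\delta^2/\beta .$$
So $D_+\le8\delta/\beta$ for all $\theta\in J$. Apply Lemma 2 with $\rho=-\beta x$ to the middle third of $J$. This gives $1/(n\delta^2)\le C\delta$. □

The usual information bounds do not give the next lemma when $g$ has jumps, so we prove it directly.

**Lemma 3.** *Under (E1) and (E2), $R_n^*\ge cn^{-2s/(2s+1)}$.*

*Proof.* Take $J$ as in the last proof. Let $\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi(0)=1$ and support in $[0,1]$. Compare $r_0\equiv\theta$ with $r_1=\theta+6\delta\chi(x/b)$, where $b=C\delta^{1/s}$ is large enough that $r_1\in\mathcal R$.

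By (E2), $\int|z|\,|g(z-t)-g(z)|\,dz\le Ct$ for $0\le t\le1$. Together with (3), this gives
$$4\delta D_1-2\delta D_0\le\mathbb E_1[(Y-\theta)\varphi]-\mathbb E_0[(Y-\theta)\varphi]\le Cb\delta .$$
Since $D_1\ge D_0-b$, we obtain $D(\theta)\le Cb$ on $J$. Now use (6). □

For asymmetric errors we average the bias over $\theta$ with a suitable weight. Put $G(z)=(1+|z|)g(z)$.

**Definition 2.** A function $p\in C^4(J)$ is an *$m$-certificate on $J$* if, for some integers $N\ge0$ and $\lambda\ge5N+12$,
$$p\ge c\psi^\lambda,\qquad|p^{(i)}|\le C\psi^{\lambda-i}\ \ (0\le i\le4),\qquad p*\mu_m\ge c\,(\psi^Np)*G\ \text{ on }\mathbb R .$$

The existence of a certificate depends on $J$ only through its length.

**Lemma 4.** *Assume (E1) and (E2), and suppose that some $J\subset I$ carries an $m$-certificate. Then, for every $s\ge1$, $R_n^*\ge cn^{-2/3}$ if $m=0$, and $R_n^*\ge cn^{-4/5}$ if $m\ne0$.*

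*Proof.* Let $a=N+3$ and $v=\psi^a$. For small $|t|$, the map $\theta\mapsto\theta+tv(\theta)$ is a smooth diffeomorphism of $J$ that changes $\psi$ by a factor of at most $2$. For a function $u$ on $J$, let $u_t(\eta)\,d\eta$ be the image of $u(\theta)\,d\theta$ under this map. Differentiating against a test function gives
$$\partial_t^iu_t=(-1)^i\partial_\eta^i\big[(v^iu)_t\big].$$
Suppose that $|u^{(i)}|\le C\psi^{q-i}$ for $0\le i\le3$. Then this identity and the chain rule give
$$|\partial_t^iu_t|\le C\psi^{\,q+i(a-1)},\qquad 0\le i\le3.\tag{7}$$

Write $h(z)=zg(z)$, so that $\mu_0=g-h'$ and $\mu_m=\mu_0+mg'$. Define
$$K_t[w](y)=\int_Jw(\theta)(y-\theta)\,g\big(y-\theta-tv(\theta)\big)\,d\theta=\big(w_t*h+t\,(vw)_t*g\big)(y).$$
We use the two weights $w=(p-mp')/v$ and $\tilde w=p/v^2$. They satisfy the hypothesis of (7) with $q=\lambda-1-a$ and $q=\lambda-2a$, respectively. Put $\Pi=\psi^{\lambda+N}*G$. Taylor's formula gives, uniformly in $y$,
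$$K_t[w]-K_0[w]=t\,(p-mp')*\mu_0+O(t^2\Pi),$$
$$K_t[\tilde w]+K_{-t}[\tilde w]-2K_0[\tilde w]=t^2(p''*h-2p'*g)+O(|t|^3\Pi).$$
Indeed, by (7), in both lines the remainder convolved with $h$ carries the factor $\psi^{\lambda+a-3}=\psi^{\lambda+N}$, and the remainder convolved with $g$ carries $\psi^{\lambda+N+1}$. Note also that
$$p''*h-2p'*g=-p'*\mu_0-p*g'.$$

Let $j=1$ if $m=0$ and $j=2$ otherwise. For $0\le t\le\beta$, with $\beta$ small and fixed, the certificate gives
$$K_{t^j}[w]-K_0[w]-m\big(K_t[\tilde w]+K_{-t}[\tilde w]-2K_0[\tilde w]\big)=t^j\,p*\mu_m+O(t^{j+1}\Pi)\ge ct^j\Pi.\tag{8}$$
Set $t=\beta x$, multiply by $\varphi(x,y)$ and integrate in $x$ and $y$. By $G\ge g$ and (5), the right side becomes at least $c\int\psi^{\lambda+N}D^{j+1}$.

Each term on the left becomes a fixed multiple of $\int_Ju(\theta)B(r_\theta,1)\,d\theta$. Here $u$ is $w$ or $\tilde w$, and $r_\theta=\theta+\rho(x)v(\theta)$ with $\rho(x)$ equal to $0$, $\pm\beta x$ or $\beta^2x^2$. These functions belong to $\mathcal R$ when $\beta$ is small. We have $|u|\le C\psi^{\lambda-2a}$. So (2), (4) and the change of variables $\eta=r_\theta(x)$ give
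$$\int\psi^{\lambda+N}D^{j+1}\le C\delta\int\psi^{\lambda-2a}D+C\delta^2 .$$

Let $\zeta=\|\psi^{(\lambda+N)/(j+1)}D\|_{L^{j+1}}$. Since $\lambda-2a\ge(\lambda+N)/2$, Hölder's inequality gives $\zeta^{j+1}\le C\delta(\zeta+\delta)$. Hence $\zeta\le C\delta^{1/j}$, and (6) yields $\delta^2\ge cn^{-2j/(2j+1)}$. □

### 2.4 Removal of the boundary effect

Let $\Phi:\mathbb R\to(0,1]$ be a Borel function with $\inf\Phi>0$. Put
$$M_0(\eta)=\mathbb E\,\Phi(\eta+\varepsilon),\qquad M_1(\eta)=\mathbb E[(\eta+\varepsilon)\Phi(\eta+\varepsilon)].$$
Under (E2) these functions are locally Lipschitz, and for almost every $\eta$,
$$M_0'(\eta)=-\int\Phi(\eta+z)\,g'(dz),\qquad M_1'(\eta)-\eta M_0'(\eta)=\int\Phi(\eta+z)\,\mu_0(dz).\tag{9}$$
We consider two properties, both unchanged when $\Phi$ is multiplied by a positive constant.

**P1** $M_1'=\eta M_0'$ almost everywhere on an open interval containing $I$.

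**P2** $M_0$ and $M_1$ are constant on an open interval containing $I$.

Under (P2), thinning by $\Phi$ produces a subsample whose expected size and expected total do not depend on $r$. The negative part of a higher order kernel can then be realized by removing observations from this subsample.

We need a bounded function $\kappa$ on $[0,1]$ with
$$\int_0^1\kappa(u)\,du=1,\qquad\int_0^1u^i\kappa(u)\,du=0\ \ (1\le i\le k),\qquad\kappa\ge-\inf\Phi .$$
To obtain one, add to $\epsilon^{-1}\mathbb 1_{[0,\epsilon]}$ the polynomial of degree at most $k$ that corrects its moments. This polynomial is $O(\epsilon)$ uniformly on $[0,1]$, so any small $\epsilon$ works.

**Definition 3.** The boundary thinning function with bandwidth $b\le1$ is
$$\varphi_b(x,y)=\frac{\Phi(y)+(1-\Phi(y))\,\kappa(x/b)}{\sup\kappa}\ \mathbb 1_{[0,b]}(x).$$

It takes values in $[0,1]$, because $\kappa\ge-\inf\Phi$ and $\sup\kappa\ge1$.

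**Theorem 3.** *Assume (E2) and that $\Phi$ satisfies (P1) or (P2). Let $\alpha=\min(s,2)$ under (P1) and $\alpha=s$ under (P2). With $b=n^{-1/(2\alpha+1)}$,*
$$\sup_{r\in\mathcal R}\mathbb E[\hat r_{\varphi_b}-r(0)]^2\le Cn^{-2\alpha/(2\alpha+1)}.$$

*Proof.* Let $\theta=r(0)$, $\rho=r-\theta$ and $F(t)=M_1(\theta+t)-\theta M_0(\theta+t)$. The numerator of $\varphi_b$ equals $\kappa+(1-\kappa)\Phi$, and $\int_0^1(1-\kappa)=0$. Therefore
$$B=\frac b{\sup\kappa}\int_0^1\Big\{\kappa(u)\rho(bu)+(1-\kappa(u))\big[F(\rho(bu))-F(0)\big]\Big\}\,du,$$
$$D=\frac b{\sup\kappa}\Big\{1+\int_0^1(1-\kappa(u))\big[M_0(r(bu))-M_0(\theta)\big]\,du\Big\}.$$
Since $M_0$ is Lipschitz and $\rho(bu)=O(b)$, we have $D\asymp b$. Also $S=O(b)$.

By the moment conditions, $\int_0^1\kappa(u)\rho(bu)\,du=O(b^s)$. Under (P2), $F$ is constant near $0$. Under (P1), $F'(t)=tM_0'(\theta+t)$ almost everywhere near $0$, so $F(t)-F(0)=O(t^2)$. In both cases $B/D=O(b^\alpha)$, uniformly over $\mathcal R$. Now apply (1). □

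It remains to find $\Phi$.

**Lemma 5.** *Assume (E2), and suppose that $g$ has jumps at two distinct points. There is $\ell_0>0$, depending only on $g$, such that the following hold whenever $|I|\le\ell_0$.*

*(i) If $g$ is not unimodal about $0$, some $\Phi$ satisfies (P1).*

*(ii) If $g$ is not unimodal, some $\Phi$ satisfies (P2).*

*Proof.* In case (i), let $\mathbf e(z)=z$ and let $Z$ consist of one nonzero jump point. In case (ii), let $\mathbf e(z)=(1,z)$ and let $Z$ consist of two jump points. The vectors $g'(\{z_*\})\,\mathbf e(z_*)$, $z_*\in Z$, form a basis of $\mathbb R$ or $\mathbb R^2$, respectively.

By (9), translation and rescaling, it suffices to find $\ell>0$ and a bounded $\Phi$ with $\inf\Phi>0$ such that
$$T\Phi(\eta):=\int\Phi(\eta+z)\,\mathbf e(z)\,g'(dz)=0\qquad\text{for }|\eta|\le\ell .\tag{10}$$

We first solve (10) at $\eta=0$. As $\Phi$ ranges over bounded continuous functions, the linear map $\Phi\mapsto T\Phi(0)$ is onto, because of the atoms of $g'$. So the functions with positive infimum are mapped onto an open convex cone.

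If this cone omitted $0$, separation would give $(a_0,a_1)\ne(0,0)$ with $(a_0+a_1z)\,g'(dz)\ge0$, where $a_0=0$ in case (i). This measure is nonzero, again because of the atoms, and its total mass is $-a_1$. So $a_1<0$ and $g$ is unimodal about $-a_0/a_1$, contrary to the hypothesis. Hence $T\Phi_0(0)=0$ for some bounded continuous $\Phi_0$ with $\inf\Phi_0>0$. By dominated convergence, $\sup_{|\eta|\le\ell}|T\Phi_0(\eta)|\to0$ as $\ell\to0$.

We now correct $\Phi_0$ near the jumps. Put
$$\Phi=\Phi_0+\sum_{z_*\in Z}u_{z_*}(\cdot-z_*),$$
where each $u_{z_*}$ is a bounded Borel function vanishing outside $[-\ell,\ell]$. Equation (10) becomes
$$\sum_{z_*\in Z}g'(\{z_*\})\,\mathbf e(z_*)\,u_{z_*}(\eta)+(Eu)(\eta)=-T\Phi_0(\eta),\qquad|\eta|\le\ell .$$
The linear operator $E$ collects the integrals over $0<|z-z_*|\le2\ell$. Its norm on bounded functions therefore tends to $0$ with $\ell$. The first term is a fixed invertible matrix applied to $u(\eta)$. For small $\ell$, a Neumann series gives a solution with $\|u\|_\infty\le C\sup_{|\eta|\le\ell}|T\Phi_0(\eta)|$. Thus $\inf\Phi>0$ when $\ell$ is small. □

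We can now state the main result for a known design.

**Theorem 4.** *Assume (E3). There are $0<\ell_0<\ell_1<\infty$, depending only on $g$, such that the following hold for every $s\ge1$.*

*(a) If $g$ is unimodal about $0$, then $R_n^*\asymp n^{-2/3}$ for every $I$.*

*(b) If $g$ is unimodal but not about $0$, and $|I|\le\ell_0$, then $R_n^*\asymp n^{-2\alpha/(2\alpha+1)}$ with $\alpha=\min(s,2)$.*

*(c) If $g$ is not unimodal and $|I|\le\ell_0$, then $R_n^*\asymp n^{-2s/(2s+1)}$.*

*(d) If $|I|\ge\ell_1$, then $R_n^*\asymp n^{-2/3}$.*

*Proof.* The upper bounds in (a) and (d) come from the window $[0,n^{-1/3}]$. Those in (b) and (c) follow from Theorem 3 and Lemma 5, since $g$ jumps at $z_1$ and $z_2$. Lemma 3 gives the lower bound in (c), and in (b) for $s\le2$. Theorem 2 covers the uniform density. By Lemma 4, it remains to construct certificates.

*Cases (a) and (b).* Let $g$ be unimodal about $m$ and nonconstant on $[z_1,z_2]$. Then $\mu_m\ge0$, and its density on $[z_1,z_2]$ has finitely many zeros, each of finite order. So there is an integer $N$ with $\mu_m(A)\ge c|A|^N$ for every interval $A\subset[z_1,z_2]$.

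Take $J\subset I$ with $|J|<z_2-z_1$, and let $p=\psi^\lambda$ with $\lambda=5N+12$. For a given $y$, let $u$ be the length of $A_y=J\cap[y-z_2,y-z_1]$. If $A_y$ is nonempty, it contains an endpoint of $J$. Thus $\psi\le Cu$ on $A_y$, and $\psi\ge cu$ on its middle third. It follows that
$$p*\mu_m(y)\ge cu^{\lambda+N},\qquad(\psi^Np)*G(y)\le Cu^{\lambda+N}.$$
So $p$ is an $m$-certificate.

*Case (d).* We show that $p(\theta)=(\lambda^2-\theta^2)_+^\lambda$ is a $0$-certificate on $[-\lambda,\lambda]$, with $N=0$, for some integer $\lambda\ge12$. This is a problem of nonnegative convolutions of the kind studied in [4]; we argue directly.

Otherwise, for each $\lambda$ there is $y_\lambda$ with $p*\mu_0(y_\lambda)<\lambda^{-1}\,p*G(y_\lambda)$. Let $q_\lambda(z)$ be $p(y_\lambda-z)$, normalized to have maximum $1$ on $[z_1,z_2]$. Then
$$\limsup_{\lambda\to\infty}\int q_\lambda\,d\mu_0\le0.\tag{11}$$
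On $(-\lambda,\lambda)$ we have $\arctan(p'/p)=-2\arctan(\theta/\lambda)$, which is $(2/\lambda)$-Lipschitz. So, along a subsequence, $q_\lambda'/q_\lambda$ converges uniformly on $\{q_\lambda>0\}\cap[z_1,z_2]$ to a constant $\xi\in[-\infty,\infty]$.

If $\xi$ is finite, $q_\lambda$ converges uniformly to a positive multiple of $e^{\xi z}$, and
$$\int e^{\xi z}\mu_0(dz)=\mathbb E[(1+\xi\varepsilon)e^{\xi\varepsilon}]\ge\mathbb E[1+2\xi\varepsilon]=1.$$
If $\xi$ is infinite, $q_\lambda$ converges pointwise and boundedly to the indicator of an endpoint $z_i$. There $\mu_0$ has the atom $|z_i|g(z_i)>0$. Both cases contradict (11). □

The higher rates do not require $g$ itself to be discontinuous.

**Corollary 1.** *There are a compactly supported $C^\infty$ error density and an interval $I$ with the following property under the uniform design. For every $s\ge1$, a fuzzy set estimator of $r(0)$ attains Stone's rate $n^{-2s/(2s+1)}$ [12] over $\mathcal R$, and no estimator of any kind has a faster rate.*

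*Proof.* Start from a density that satisfies (E3) and is not unimodal, and take $\Phi$ from Lemma 5(ii). Convolve the density with a smooth symmetric density of small support. This replaces $M_0$ and $M_1$ by local averages, so (P2) persists on a shorter interval. Theorem 3 gives the upper bound.

The new density has a Lipschitz square root of compact support. A bump of width $b=n^{-1/(2s+1)}$ and height $cb^s$ therefore changes the law of one observation by $O(1/n)$ in squared Hellinger distance. Le Cam's two-point bound [13, Chapter 2] gives the lower bound. □

## 3 A worked example: exponential errors

For one error law we can locate the transition between short and long intervals exactly.

**Theorem 5.** *Let $\varepsilon+1$ be standard exponential, let $s\ge2$, and put $\ell^*=2\pi/(3\sqrt3)=1.209\ldots$. Then*
$$R_n^*\asymp n^{-4/5}\ \text{ if }|I|<\ell^*,\qquad R_n^*\asymp n^{-2/3}\ \text{ if }|I|>\ell^*.$$

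*Proof.* Conditions (E1) and (E2) hold. The measure $\mu_0$ is a unit atom at $-1$ plus $zg(z)\,dz$.

*Short intervals, upper bound.* Choose $|I|<\ell<\ell'<\ell^*$. For a bounded $\Phi$, put $H(t)=\int_t^\infty(y-t)\Phi(y)e^{-y}\,dy$. For almost every $t$,
$$\int\Phi(t+1+z)\,\mu_0(dz)=e^t\,(H''+H'+H)(t).$$
By (9), translation and rescaling, (P1) can be met if $H''+H'+H=0$ on $(0,\ell)$ for some bounded $\Phi$ with positive infimum.

Let $\omega=\frac{\sqrt3}2(\ell'-t)$, which lies in $(0,\pi/3)$ for $t\in[0,\ell]$. The function $H_0=e^{-t/2}\sin\omega$ solves the equation, and
$$H_0>0,\qquad-H_0'=e^{-t/2}\sin(\omega+\pi/3)>0,\qquad H_0''=e^{-t/2}\sin(\omega+2\pi/3)>0 .$$
In particular, $\varrho=-H_0(\ell)/H_0'(\ell)$ lies in $(0,1)$. Define
$$\Phi(t)=\begin{cases}1,&t<0,\\ e^tH_0''(t),&0\le t\le\ell,\\ c_1+c_2\mathbb 1_{(\ell,\ell+\varrho)}(t),&t>\ell.\end{cases}$$
Under the weight $e^{-y}$, the mean of $y-\ell$ equals $1$ on $(\ell,\infty)$ and is less than $\varrho$ on $(\ell,\ell+\varrho)$. So there are $c_1,c_2>0$ for which $H$ and $H'$ agree with $H_0$ and $H_0'$ at $\ell$. Then $H=H_0$ on $[0,\ell]$, and Theorem 3 applies.

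*Short intervals, lower bound.* We have $\mu_{-1}=(1+z)g(z)\,dz$. Take $J=I=[\theta_1,\theta_2]$, $N=1$ and $p=\psi^{17}$. For $y\ge\theta_2$, we have $p*\mu_{-1}(y)=p*G(y)$. For $y<\theta_2$, let $u$ be the length of $J\cap(-\infty,y+1]$. Integrating over the middle third of that interval gives $p*\mu_{-1}(y)\ge cu^{19}$, while $(\psi p)*G(y)\le Cu^{19}$. So $p$ is a $(-1)$-certificate, and Lemma 4 applies.

*Long intervals.* The upper bound holds for every $g$. For the lower bound we construct $0$-certificates on intervals of length arbitrarily close to $\ell^*$.

For a finite measure $\nu\ge0$ of compact support, put $P(y)=\int(y-\theta)_+e^\theta\,\nu(d\theta)$. Then, as measures in $y$,
$$(\nu*\mu_0)(y-1)=e^{-y}(P''-P'+P),\qquad(\nu*G)(y-1)\le2e^{-y}(P'+P).\tag{12}$$
For small $\epsilon>0$, solve
$$P''-P'+P=\epsilon(P'+P),\qquad P(0)=0,\quad P'(0)=1,$$
up to the first zero $\ell_\epsilon$ of $P''$. At $\epsilon=0$,
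$$P''(y)=\tfrac2{\sqrt3}\,e^{y/2}\sin\!\big(\tfrac{\sqrt3}2y+\tfrac{2\pi}3\big).$$
Its first positive zero is $\ell^*$ and is simple. Hence $\ell_\epsilon\to\ell^*$ as $\epsilon\to0$.

Extend $P$ by zero to the left of $0$ and linearly to the right of $\ell_\epsilon$. On the linear part, $(1-\epsilon)P-(1+\epsilon)P'$ starts at $0$ and increases. So $P''-P'+P\ge\epsilon(P'+P)$ on all of $\mathbb R$, as measures.

The measure $\nu=e^{-y}P''$ consists of a unit atom at $0$ and a positive density on $(0,\ell_\epsilon)$. By (12), $\nu*\mu_0\ge(\epsilon/2)\,\nu*G$. Now add a sufficiently small atom at $\ell_\epsilon$ to $\nu$. The inequality persists with a smaller constant, because $\mu_0\ge-G$ and $G(\cdot-\ell_\epsilon)\le CG$.

Finally, let $p$ be the convolution of $\nu$ with $(\theta(\epsilon-\theta))_+^{12}$. Then $p*\mu_0\ge c\,p*G$. The function $p$ is positive inside $J=[0,\ell_\epsilon+\epsilon]$, and the two atoms give $p\ge c\psi^{12}$. The bounds $|p^{(i)}|\le C\psi^{12-i}$ follow by differentiating under the integral. Thus $p$ is a $0$-certificate with $N=0$ and $\lambda=12$, and Lemma 4 completes the proof. □

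## 4 Final remarks

In the setting of [6] the design density is unknown. Theorem 1 shows that no thinning function then removes the boundary effect uniformly over a smoothness class, even if it uses the responses and the exact error law. The models that prove this have polynomial regression functions and polynomial design densities, so more smoothness does not help.

Knowledge of the design can change the optimal rate of a thinned mean. The reason is that, at a constant regression function $\theta$, the first order influence of $r(x)$ on the bias is proportional to $\int\varphi(x,\theta+z)\,\mu_0(dz)$. This can be negative when the errors are not unimodal about their mean. The uniform design is taken for convenience. The quantities $D$, $B$ and $S$ depend on $\varphi$ and $f$ only through $\varphi f$, so the same proofs apply to any known density bounded above and away from zero.

The construction requires the error law to be known exactly, and it is meant to mark the limits of the method. The classification in Theorem 4 is proved only under (E3), and intermediate lengths of $I$ are not settled in cases (b) and (c). For exponential errors, only the length $|I|=\ell^*$ is left open.
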